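# Phylogenetic Reconstruction from Logarithmically Many Sites with Sparse Adaptive Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a small constant rate of insertions and deletions is compatible with phylogenetic reconstruction from $O(\log n)$ sites, on binary trees of any shape and depth. We assume two-state symmetric substitutions whose probabilities are small constants within a bounded ratio of each other. The insertions and deletions may depend, in an unknown way, on the sequence and on the history of its lineage. They must satisfy a sparsity condition, with a sufficiently small constant rate and exponentially decaying lengths.

Provided that every sequence in the tree has at least $C\log n$ sites, a polynomial time algorithm recovers the tree with high probability and approximates every ancestral sequence in edit distance. In particular, for random length-preserving indels at these rates, $\Theta(\log n)$ sites are necessary and sufficient. The proof has two main parts:

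1. A rule for merging unaligned sequences whose errors do not accumulate under recursion.
2. A way to grow the tree whose analysis holds simultaneously for all the choices the algorithm might make.

## 1 Introduction

A phylogeny records how present-day species descend from common ancestors. The reconstruction problem asks for this tree, given one sequence for each of its $n$ leaves. If sequences change only by substitutions and the edges are short enough, the required length is $\Theta(\log n)$. Insertions and deletions (*indels*) hide which positions of different sequences correspond. We ask whether this forces longer sequences, and how much one has to know about the mechanism that produces the indels.

Let $T$ be a tree with $n$ labelled leaves whose internal vertices have degree three. One internal vertex is the root, and it carries a uniformly random string over $\{\pm1\}$ of some fixed length. Along an edge $e$ from a parent $u$ to a child $v$, the string $x_u$ becomes $x_v$ in two steps.

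1. **Substitutions.** Each site is flipped independently with probability $p_e\in[\delta p,p]$.
2. **Indels.** Some sites are deleted, and new sites with arbitrary letters are inserted. The surviving sites keep their order.

The second step may follow any randomized rule. The rule may depend on the edge, on everything that happened between the root and $u$, and on the flips of the first step. Different edges use independent coins.

Regard the two ends of a string as surviving sites, with the left end at position $0$. Suppose that position $i$ of $x_u$ survives, and that a total of $s\ge1$ letters are deleted or inserted between it and the next survivor. We then say that there is a *gap of size $s$ at $i$*.

**Definition 1.1** *The indels are $(q,\lambda)$-sparse if, on every edge $(u,v)$, for all distinct positions $i_1,\dots,i_m$ and all $s_1,\dots,s_m\ge1$,*
$$\Pr[\text{there is a gap of size }s_j\text{ at }i_j\text{ for every }j\mid\text{history from the root to }u]\le q^m\lambda^{s_1+\dots+s_m}.$$

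This condition leaves room for long indels, tandem duplications, short inversions, and rates that depend on the surrounding letters.

For basic examples, consider the operations "delete site $i$" and "insert one letter after site $i$". Suppose that any $t$ prescribed operations all occur with conditional probability at most $\rho^{t/2}$, where $\rho\le1/16$. A gap of size $s$ at a given position can be formed in at most $2^s$ ways, so the indels are $(4\sqrt\rho,\frac12)$-sparse. This covers the following three models.

- **Independent indels.** Each operation occurs independently with probability at most $\rho$.
- **Semirandom indels.** Each site is marked independently with probability $\rho$. An adversary who sees the history of the lineage chooses which operations to perform at the marked sites, and which letters to insert.
- **Length-preserving indels.** All strings have length $k$. On edge $e$ we draw $s\sim\mathrm{Bin}(k,\rho_e)$, where $\rho_e\le\rho$. We delete a uniformly random set of $s$ sites, and insert a random letter after each site of a second uniformly random set of $s$ sites. Each of the two sets, viewed alone, contains every site independently with probability $\rho_e$.

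### 1.1 Related Work

Without indels, logarithmic length was obtained by reconstructing ancestral sequences recursively [Mos04, DMR06, MHR08]. With indels, Daskalakis and Roch [DR13] gave an algorithm that uses polynomially many sites.

Our starting point is the work of Andoni, Braverman and Hassidim [ABH10]. They use $O(\log^2n)$ sites and allow indel probability $O(1/\log^2n)$. For general binary trees they assume small, comparable substitution probabilities, as we do, and they introduce length-preserving indels so that deep lineages keep their sites. Their number $s$ of indels is geometric. At a constant rate that law would let some edges rewrite a whole sequence, so we use a binomial law.

Ganesh and Zhang [GZ19] allow constant indel probabilities, up to the Kesten–Stigum bound. They use $\log^\kappa n$ sites for a large constant $\kappa$. They assume independent single-site indels with nearly balanced rates, discretized edge lengths, and polylogarithmic depth. Their algorithm estimates block statistics of the ancestors, and does not recover their sequences.

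Ancestral sequences have been studied when the tree is known. In [ADHR12] the degree is large and the indel probability tends to zero. In [FR17, LR22] the taxa are sampled densely. Hopkins and Li [HL24] study semirandom substitutions at the leaves of a known tree.

Several ingredients of our proof come from earlier work.

- Marking misaligned blocks as red, and conceding one input to an adversary, come from [ABH10].
- Noise conditions like Definition 1.1 are standard in fault-tolerant computation [Gac86, Got14].
- Measuring repetitiveness by self-matchings is an idea from synchronization strings [HS17]. Optimal and true alignments of random strings are compared in [GS20].
- The algorithm uses affine gap costs [Got82]. It is related to consistency-based alignment [NHH00] and to median joining [BFR99].

### 1.2 Our Results

**Theorem 1.2** *For every $\delta\in(0,1]$ there are $p_0,C_0>0$ such that, for every $p\in(0,p_0]$ and $\lambda\in(0,1)$, there are $q,C>0$ and an algorithm with the following property. Let $T$ be any tree as above, with substitution probabilities in $[\delta p,p]$ and any $(q,\lambda)$-sparse indels. For every $k$, with probability at least $1-Cn^2e^{-k/C}$, either some vertex has fewer than $k$ sites, or the algorithm, given the leaf sequences,*

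1. *outputs the unrooted tree $T$;*
2. *outputs for every vertex $u$ a string within edit distance $C_0p^2|x_u|$ of $x_u$;*
3. *runs in time polynomial in $n$ and $\max_u|x_u|$.*

The algorithm knows only $\delta,p,\lambda$. None of the constants depends on the depth, and edge lengths need not be discretized. For small $p$, the error in an ancestral sequence is much smaller than the change along a single edge.

**Corollary 1.3** *Fix $\delta$ and $p\le p_0$. There is a constant $\rho>0$ such that, under length-preserving indels of rate at most $\rho$, every tree with substitution probabilities in $[\delta p,p]$ can be reconstructed from $k=O(\log n)$ sites, in polynomial time and with probability at least $1-1/n$. This order of $k$ is optimal.*

Compared with the result of [ABH10] for general trees, the length falls from $\log^2n$ to $\log n$, and the indel rate rises from $1/\log^2n$ to a constant. Compared with [GZ19], we obtain the optimal length, remove the depth restriction, recover the ancestors, and allow an unknown adaptive indel mechanism.

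Our range of rates is narrower than that of [GZ19]. We do not reach the Kesten–Stigum bound, our $q$ is much smaller than $p$, and the constants are far from practical.

## 2 Preliminaries

We write $|x|$ for the length of $x$, and give $x$ two end marks at positions $0$ and $|x|+1$. Let $B\ge3$ be a large constant integer.

**Alignments.** An *alignment* $g$ of $x$ to $y$ is a strictly increasing partial map from positions of $x$ to positions of $y$ that matches the end marks. Two consecutive matched positions form a *gap* if they enclose $s\ge1$ unmatched letters, counted in both strings. The gap costs $B+s$. A matched pair of different letters is a *mismatch* and costs $1$.

Let $\operatorname{cost}(x,y)$ be the least cost of an alignment. It is at least the edit distance, and dynamic programming finds an optimal alignment in quadratic time [Got82].

For matched positions $s\le t$, let $\operatorname{gap}_g(s,t)$ be the total cost of the gaps between them. A position $i$ is *$\alpha$-calm* for $g$ if it is matched and
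$$\operatorname{gap}_g(s,t)\le\alpha(t-s)\qquad\text{for all matched }s\le i\le t.$$

**Claim 2.1** *If $s\le t$ are matched by $g'\circ g$, then*
$$\operatorname{gap}_{g'\circ g}(s,t)\le\operatorname{gap}_g(s,t)+\operatorname{gap}_{g'}(g(s),g(t)).$$
*The function $\operatorname{cost}$ is a metric. If $i$ is $\alpha$-calm for $g$ and $g(i)$ is $\alpha'$-calm for $g'$, then $i$ is $(\alpha+\alpha'+\alpha\alpha')$-calm for $g'\circ g$.*

**Proof:** Each gap of the composition contains a gap of $g$ or of $g'$. A letter left unmatched by the composition is either unmatched by its own alignment, or has a partner in the middle string that is unmatched by the other alignment. This proves the inequality. Mismatches are also subadditive, so $\operatorname{cost}$ is a metric. The last assertion follows from $g(t)-g(s)\le t-s+\operatorname{gap}_g(s,t)$. ■

**Histories.** For the analysis, attach above the root a path of $r+H$ edges, where $r$ and $H$ are defined below. This path starts with a uniform string, and has substitution probability $p$ and no indels. It does not change the law on $T$. For $u\in T$, let $u^\uparrow$ be the ancestor $r$ edges above $u$.

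We let every site receive an independent flip variable on every edge below the vertex where it first appears, even after it has been deleted. Let $\mathcal F_z$ be the history of the path leading to $z$. Given $\mathcal F_z$, the flips of the sites of $x_z$ on the edges below $z$ are independent.

Two vertices are *incomparable* if they are distinct and neither is an ancestor of the other. Given the histories of pairwise incomparable vertices, the evolutions below them are independent, and the law of each depends only on its own history.

For a descendant $w$ of $z$, let $f_{zw}$ be the alignment that matches each surviving site of $x_z$ to its position in $x_w$. Let $x_{z\to w}$ be the string obtained from $x_z$ by applying the flips on the path to $w$ and ignoring all indels. Then $f_{zw}$ aligns $x_{z\to w}$ to $x_w$ without mismatches.

**Blocks.** We cut each string into consecutive *blocks* of length $B$, the last of which may be shorter. The end marks are assigned to the extreme blocks. A position is *outside* a set of blocks if its block is not in the set. The *thickening* $\operatorname{Th}_a(E)$ of a set $E$ of blocks is the union of all intervals $I$ of blocks with $|I\cap E|\ge|I|/a$. For $a\ge1$,
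$$E\subseteq\operatorname{Th}_a(E),\qquad \operatorname{Th}_a(E\cup E')\subseteq\operatorname{Th}_{2a}(E)\cup\operatorname{Th}_{2a}(E').\tag{1}$$

**Constants.** Put $\gamma=1/2000$ and $A=14/\gamma$. Let $D=2^h$ be the least power of two with $D\ge160A$, and put
$$L=\lceil16/\delta\rceil,\qquad H=(h+1)L,\qquad Q=3\cdot2^H.$$
A ball of radius $H$ in $T$ has at most $Q$ vertices and at most $Q$ edges. We take $p$ small in terms of these numbers. Then we fix $r\ge H$ with $(1-2\delta p)^r\le1/2$. The remaining constants are chosen in the order $t,\ell,\varepsilon,B,q$. Constants hidden in $O(p^2)$ depend only on $\delta$.

## 3 Overview of Techniques

To estimate an ancestor, we align the estimates of $D$ nearby vertices in pairs. We keep the positions on which most of these alignments are consistent, and take a majority vote at each. Blocks have constant length, so some of them will be misaligned. We call a block red if we cannot guarantee that its positions are calm.

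Our invariant is that any $m$ prescribed blocks are all red with probability at most $\varepsilon^m$. It gives failure probabilities exponentially small in the sequence length, which is why $O(\log n)$ sites suffice. A red region can disturb a neighborhood proportional to its length, and this replaces $\varepsilon$ by a fixed root of itself. A vote among independent inputs replaces $\varepsilon$ by a power proportional to $D$. For large $D$ the vote is the stronger effect.

The main difficulty is that errors are not independent. A repetitive region of an ancestor is inherited by all its close descendants and can mislead all their alignments together. Substitutions do destroy repetitions, but only after about $r$ edges. We therefore analyze $t>r$ rounds of the recursion at once, in the coordinates of a single ancestor. Errors created during these rounds are made rare by taking $B$ large. Errors entering from below may grow for $r$ rounds, after which independence is available and they contract.

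We build the tree by repeatedly estimating the meeting point of three known vertices. The choice of vertices depends on the data, so we prove all error bounds simultaneously over the possible choices. At a meeting point a single substitution affects at most a third of the votes. The error is therefore $O(p^2)$, while different vertices are at distance at least about $\delta p$. We can thus tell whether an estimate represents a new vertex.

## 4 Rare Sets of Blocks

A random family $\mathcal E$ of sets of blocks is *$\varepsilon$-rare* if, for every fixed set $S$ of blocks,
$$\Pr[\text{some }E\in\mathcal E\text{ contains }S]\le\varepsilon^{|S|}.$$
A random set is treated as a family with one member. We also use this notion conditionally on a history. Rarity given $\mathcal F_w$ implies rarity given $\mathcal F_z$ for every ancestor $z$ of $w$.

**Claim 4.1** *Suppose each member of $\mathcal E$ is the union of a designated collection of intervals. Suppose that any fixed disjoint intervals of total length $N$ all belong to one such collection with probability at most $\sigma^N$. Then $\mathcal E$ is $2\sigma^{1/4}$-rare.*

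**Proof:** We may assume $\sigma\le1/16$. Take a minimal cover of $S$ by intervals from one collection, and order it from left to right. The odd-numbered intervals are disjoint, and so are the even-numbered ones. One of these two classes has total length $N\ge|S|/2$, and each of its intervals meets $S$. Since $\sigma^N\le\sigma^{|S|/4}\sigma^{N/2}$, a union bound gives
$$\sigma^{|S|/4}\prod_{i\in S}\Big(1+\sum_{j\ge1}j\sigma^{j/2}\Big)\le(2\sigma^{1/4})^{|S|}.\qquad\blacksquare$$

Let $\operatorname{Vote}(E_1,\dots,E_m)$ be the set of blocks that belong to more than $m/10$ of the $E_j$.

**Lemma 4.2** *Let $\mathcal E_1,\dots,\mathcal E_m$ be $\varepsilon$-rare, with $\varepsilon\le1$, and let $E_j$ range over $\mathcal E_j$.*

1. *The family $\mathcal E_1\cup\dots\cup\mathcal E_m$ is $m\varepsilon$-rare.*
2. *The family of sets $E_1\cup\dots\cup E_m$ is $m\varepsilon^{1/m}$-rare.*
3. *The family of sets $\operatorname{Th}_a(E_1)$ is $3\varepsilon^{1/(4a)}$-rare.*
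4. *If the families are independent, the family of sets $\operatorname{Vote}(E_1,\dots,E_m)$ is $2^m\varepsilon^{m/10}$-rare.*

**Proof:** Part 1 is a union bound. For part 2, assign each element of $S$ to a set containing it. There are $m^{|S|}$ assignments, and in each some set receives at least $|S|/m$ elements.

For part 3, disjoint intervals of total length $N$ have at most $2^N$ subsets. Claim 4.1 therefore applies with $\sigma=2\varepsilon^{1/a}$.

For part 4, specify for each element of $S$ the indices of the sets containing it. There are at most $2^{m|S|}$ choices. By independence, each has probability at most $\varepsilon^{m|S|/10}$. ■

Let $w$ be a descendant of $z$. A block of $x_z$ is *intact* at $w$ if its sites all survive and remain consecutive. For a set $E$ of blocks of $x_w$, let $\operatorname{Pull}_{zw}(E)$ be the set of intact blocks whose images meet a block of $E$.

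**Claim 4.3** *If $\mathcal E$ is $\varepsilon$-rare given $\mathcal F_w$, then $\{\operatorname{Pull}_{zw}(E):E\in\mathcal E\}$ is $2\sqrt\varepsilon$-rare given $\mathcal F_w$.*

**Proof:** The history $\mathcal F_w$ determines the images. Each image meets at most two blocks of $x_w$, and each block of $x_w$ meets at most two images. So $S\subseteq\operatorname{Pull}_{zw}(E)$ forces $E$ to contain one of at most $2^{|S|}$ sets, each of size at least $|S|/2$. ■

We now describe the sources of error. No site is *unsafe* at a leaf. A site is unsafe at an internal vertex $v$ if

- it flips on an edge within $H$ edges below $v$, or
- it is unsafe at two incomparable vertices within $H$ edges below $v$.

This depends only on the flips of that site below $v$. By induction its probability is at most $2Qp$, because $Qp+Q^2(2Qp)^2\le2Qp$ for small $p$.

Let $w\in T$ be at least $r$ edges below $z$. Let $U_w$ be the set of sites of $x_z$ that flip on an edge, or are unsafe at a vertex, in the ball of radius $H$ around $w$ in $T$. Each site belongs to $U_w$ with probability at most $Qp+2Q^2p\le\gamma/2$.

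For a string $x$ and a set $U$ of positions, call an interval $I$ of at least $B$ positions *misleading* for $(x,U)$ if

- $|I\cap U|>\gamma|I|$, or
- there is a strictly increasing partial map $\pi:I\to I$ without fixed points, defined on at least $0.99|I|$ positions, such that $x(\pi(i))=x(i)$ on its domain.

Define two sets of blocks of $x_z$:

- $J(z,w)$, for any descendant $w$, consists of the blocks containing a position that is not $p^2$-calm for $f_{zw}$.
- $K(z,w)$, for $w\in T$ at least $r$ edges below $z$, consists of the blocks meeting an interval that is misleading for $(x_{z\to w},U_w)$.

A block outside $J(z,w)$ is intact at $w$. Let $\Sigma_z$ be the union of all these sets over the vertices $w$ at most $\ell$ edges below $z$.

**Lemma 4.4** *Fix $\ell$ and $\varepsilon'>0$. If $B$ is large enough, and $q$ is then small enough, every $\Sigma_z$ is $\varepsilon'$-rare given $\mathcal F_z$.*

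**Proof:** The number of sets in the union is bounded in terms of $\ell$. By Lemma 4.2, it suffices to make the rarity parameter of each set arbitrarily small.

*The sets $J$.* Define $\alpha$ by $(1+\alpha)^\ell=1+p^2$. For an edge $e=(v,v')$, let $J_e$ be the set of blocks of $x_v$ containing a position that is not $\alpha$-calm for $f_{vv'}$. Such a position, whether deleted or not, lies between matched positions $s<s'$ with $\operatorname{gap}(s,s')>\alpha(s'-s)$. If $[s,s']$ spans $b$ blocks, the gaps located in these blocks cost at least
$$\max\{B,\alpha(b-2)B\}\ge\alpha bB/3.$$

Let $c_i$ be the cost of the gap at $i$, or zero if there is none, and put $a=\frac12\ln(1/\lambda)$. For a set $V$ of positions, expand $\prod_{i\in V}(1+\mathbf 1_{c_i>0}e^{ac_i})$ and apply Definition 1.1. This gives
$$\mathbb E\Big[e^{a\sum_{i\in V}c_i}\,\Big|\,\mathcal F_v\Big]\le\Big(1+qe^{aB}\sum_{s\ge1}\lambda^{s/2}\Big)^{|V|}\le2^{|V|/(B+1)}$$
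when $q$ is small in terms of $B$. By Markov's inequality, Claim 4.1 applies to a superset of $J_e$ with $\sigma=2e^{-a\alpha B/3}$. This tends to zero as $B$ grows.

By Claim 2.1, a block in $J(z,w)$ has a site that fails to be $\alpha$-calm on some edge of the path to $w$. The block is intact until the first such edge. Thus $J(z,w)$ is contained in the union of the sets $\operatorname{Pull}_{zv}(J_e)$ over the edges $e=(v,v')$ of the path. Claim 4.3 and Lemma 4.2 finish this case.

*The sets $K$.* Condition on $\mathcal F_z$, so that different sites are independent. Fix an interval of length $m$. By Hoeffding's inequality, it contains more than $\gamma m$ sites of $U_w$ with probability at most $e^{-\gamma^2m/2}$.

By the choice of $r$, each letter of $x_{z\to w}$ takes either value with probability at most $3/4$. An increasing partial map without fixed points has no cycles, so its graph is a union of paths. A given $\pi$ therefore matches equal letters with probability at most $(3/4)^{0.99m}$. The map is determined by its domain and range. The binary entropy of $0.01$ is less than $0.081$, so there are at most $2^{0.162m}$ maps. The resulting probability is at most $2^{-m/5}$.

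The interval is thus misleading with probability at most $2e^{-\gamma^2m/2}$, and disjoint intervals are independent. An interval of length at least $B$ that spans $b$ given blocks has length at least $bB/3$, and there are at most $B^2$ such intervals. Claim 4.1 applies with $\sigma=2B^2e^{-\gamma^2B/6}$, which also tends to zero. ■

## 5 The Algorithm

### 5.1 Merging unaligned strings

> **Algorithm 1: $\operatorname{Merge}(y_1,\dots,y_m)$**
>
> 1. Compute one optimal alignment for each pair of inputs.
> 2. Find all *columns*. A column consists of one letter position in each of at least $0.9m$ inputs, such that every two of these positions are matched in step 1.
> 3. Compare two columns by their positions in an input that they share. Keep one column from each class of tied columns.
> 4. Output the majority letters of the kept columns, in order.

All arbitrary choices follow a fixed rule. The pairwise alignments are strictly increasing, so the comparison in step 3 is the same in every shared input. Any three columns share an input, so it is transitive. A column is determined by one of its positions and its set of inputs. The algorithm therefore runs in polynomial time for constant $m$.

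The next two lemmas are deterministic.

**Lemma 5.1** *Let $g,g'$ align $x$ to $y,y'$, with mismatches only at positions in $U$. Suppose that $i$ is $3\gamma$-calm for both, and lies in no interval that is misleading for $(x,U)$. Then every optimal alignment $\phi$ of $y$ to $y'$ matches $g(i)$ to $g'(i)$.*

**Proof:** Call a position $j$ *common* if $\phi(g(j))$ and $g'(j)$ are defined and equal. The end marks are common. Suppose $i$ is not. Let $s<i<s'$ be the nearest common positions, and let $I$ be the interval strictly between them.

Between $g(s)$ and $g(s')$ we could replace $\phi$ by $\tau=g'\circ g^{-1}$. By optimality and Claim 2.1, the cost of $\phi$ on this stretch is at most
$$\operatorname{gap}_g(s,s')+\operatorname{gap}_{g'}(s,s')+|I\cap U|.\tag{2}$$

If $|I|<B$, calmness shows that $g$ and $g'$ have no gap there. Then (2) is less than $B$, so $\phi$ has no gap there either. It therefore agrees with $\tau$ on the stretch, which is a contradiction.

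So $|I|\ge B$. Since $I$ is not misleading, $|I\cap U|\le\gamma|I|$. Each gap term in (2) is at most $3\gamma(|I|+1)\le4\gamma|I|$, so (2) is at most $9\gamma|I|$.

The partial map $\pi=g'^{-1}\circ\phi\circ g$ sends $I$ into itself and has no fixed point in $I$. It is defined at $j\in I$ and satisfies $x(\pi(j))=x(j)$ unless one of the following holds:

- $j$ is unmatched by $g$, which happens for at most $4\gamma|I|$ positions;
- $g(j)$ is unmatched or mismatched by $\phi$, for at most $9\gamma|I|$ positions;
- $\phi(g(j))$ is outside the range of $g'$, for at most $4\gamma|I|$ positions;
- $j$ or $\pi(j)$ is in $U$, for at most $2\gamma|I|$ positions.

Since $19\gamma<0.01$, the interval $I$ is misleading. This is again a contradiction. ■

**Lemma 5.2** *Let $g_j$ align $x$ to $y_j$ for $j=1,\dots,m$, with mismatches only in $U$. Let $E$ be a set of blocks. Suppose that every position outside $E$ lies in no misleading interval and is $3\gamma$-calm for at least $0.9m$ of the $g_j$. Then there is an alignment $g$ of $x$ to $\operatorname{Merge}(y_1,\dots,y_m)$, matching exactly the letters outside $E$, with the following properties.*

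1. *Every position outside $\operatorname{Th}_A(E)$ is $\gamma$-calm for $g$.*
2. *If some block is not in $E$, the gaps of $g$ cost at most $7B|E|$ in total.*
3. *If at most $m/3$ of the $g_j$ have a mismatch at $i$, then $g$ has no mismatch at $i$.*

**Proof:** Let $i$ be outside $E$. By Lemma 5.1, the positions $g_j(i)$, over the inputs for which $i$ is calm, form a column. Let $g(i)$ be the output position of its class. Any two such columns share an input, so $g$ is strictly increasing.

Let $i<i'$ be consecutive matched positions, not both end marks. There is a set $G$ of at least $0.8m$ inputs in which each of $i,i'$ is calm or an end mark. In each of these inputs, at most $(1+3\gamma)(i'-i)$ letters lie strictly between $g_j(i)$ and $g_j(i')$. There are none if $i'=i+1$, because a gap costs more than $B$.

Each kept column between $g(i)$ and $g(i')$ uses at least $|G|-0.1m\ge7|G|/8$ of these letters, and different kept columns use different letters. So there are at most $2(i'-i)$ such columns, and none if $i'=i+1$. Gaps of $g$ therefore occur only at maximal runs of blocks of $E$. A run of $b$ blocks costs at most $B+3(bB+1)\le7bB$. This proves part 2.

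For part 1, let $i$ be outside $\operatorname{Th}_A(E)$, and let $s\le i\le s'$ be matched positions spanning $b$ blocks. Fewer than $b/A$ of these blocks are in $E$. If none is, there is no gap between $s$ and $s'$. Otherwise $b>A$, and
$$\operatorname{gap}_g(s,s')\le7Bb/A=\gamma bB/2\le\gamma(b-2)B\le\gamma(s'-s).$$

For part 3, consider the kept column at $g(i)$. If it uses an input for which $i$ is calm, it uses position $g_j(i)$ there. So at most $m/10+m/3<0.45m$ of its letters differ from $x(i)$. It has at least $0.9m$ letters, and its majority is $x(i)$. ■

### 5.2 The recursion

Removing an internal vertex $v$ from $T$ leaves three components, which we call the *directions* from $v$. We define a *branch at $v$ pointing away from $u$*, where $u\ne v$, recursively.

- If $v$ is a leaf, there is a single trivial branch.
- Otherwise a branch has two *children*. They are branches pointing away from $v$, at vertices within $L$ edges of $v$, one in each of the two directions that do not contain $u$.

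We regard a trivial branch as its own two children. The *inputs* of a branch are the $D=2^h$ branches reached by passing to a child $h$ times. The estimate $\operatorname{Est}(\beta)$ of a trivial branch $\beta$ is the sequence of its leaf. The estimate of any other branch is the merge of the estimates of its inputs.

A *tripod* at an internal vertex $u$ consists of three branches pointing away from $u$, at vertices within $L$ edges of $u$, one in each direction. Its inputs are the $3D$ inputs of these branches. Its estimate is the merge of the estimates of these inputs.

The inputs of a branch or tripod at $u$ lie within $H$ edges of $u$. The paths to them never turn back, and they split at each nontrivial branch. Hence the vertex of a nontrivial input is never on the path from $u$ to another input.

Call a branch *downward* if it points away from the parent of its vertex. An input of a branch or tripod at $u$ is downward unless its vertex is a proper ancestor of $u$. Consequently:

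- at most one input is not downward;
- the nontrivial downward inputs lie at pairwise incomparable vertices;
- all inputs of a downward branch are downward.

## 6 Red Blocks Stay Rare

The following lemma is the recursive guarantee. The set $R_\beta$ consists of the red blocks of $\beta$.

**Lemma 6.1** *There is a constant $t$ such that the following holds with $\ell=r+(t+2)H$, for every sufficiently small $\varepsilon$, when $B$ is large enough and $q$ is then small enough. Let $u$ be a non-root vertex of $T$ and let $z=u^\uparrow$. For each downward branch $\beta$ at $u$ there are an alignment $g_\beta$ of $x_{z\to u}$ to $\operatorname{Est}(\beta)$ and a set $R_\beta$ of blocks, determined by $\mathcal F_z$ and the evolution below $z$, such that*

1. *mismatches of $g_\beta$ occur only at sites that are unsafe at $u$;*
2. *every position outside $R_\beta$ is $\gamma$-calm for $g_\beta$;*
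3. *the family of all the sets $R_\beta$ is $\varepsilon$-rare given $\mathcal F_z$.*

**Proof:** We use induction from the leaves upward. At a leaf, take $g_\beta=f_{zu}$ and $R_\beta=J(z,u)$, and use Lemma 4.4 and $p^2\le\gamma$.

Now let $u$ be internal. The value of $t>r$ is fixed below. Give $\beta$ level $t$, and give level $s$ to the inputs of a nontrivial branch of level $s+1$, down to level $0$. All sets of blocks constructed below are in the coordinates of $x_z$. Put
$$Y_0=\Sigma_z,\qquad Y_{s+1}=\operatorname{Th}_{2A}(Y_s).$$

*Step 1: constructing the alignments.* For each branch $\beta'$ of level $s$, at a vertex $w$, we construct an alignment of $x_{z\to w}$ to $\operatorname{Est}(\beta')$ and a set $M(\beta')$. Mismatches will occur only at sites unsafe at $w$. Positions outside $M(\beta')\cup Y_s$ will be $3\gamma$-calm, and $\gamma$-calm if $s\ge1$.

If $w$ is a leaf, use $f_{zw}$ and $M(\beta')=\emptyset$.

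If $w$ is internal and $s=0$, then $w$ is at least $t$ edges below $u$, so $z'=w^\uparrow$ is below $u$. Using the induction hypothesis, take
$$g_{\beta'}\circ f_{zz'}\qquad\text{and}\qquad M(\beta')=\operatorname{Pull}_{zz'}(R_{\beta'}).$$
The map $f_{zz'}$ aligns $x_{z\to w}$ to $x_{z'\to w}$ without mismatches. Calmness follows from Claim 2.1 and $J(z,z')\subseteq Y_0$.

Finally, let $\beta'$ be nontrivial of level $s+1$, with inputs $\beta_1,\dots,\beta_D$. All strings $x_{z\to v}$ have the same positions. We may therefore regard the alignments constructed for the inputs as alignments of $x_{z\to w}$. Their mismatches then lie in $U_w$. Apply Lemma 5.2 with
$$E=Y_s\cup V,\qquad V=\operatorname{Vote}(M(\beta_1),\dots,M(\beta_D)).$$
This is allowed because $K(z,w)\subseteq Y_s$. Put $M(\beta')=\operatorname{Th}_{2A}(V)$. By (1), every position outside $M(\beta')\cup Y_{s+1}$ is $\gamma$-calm.

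A site that is not unsafe at $w$ has no flip between $w$ and the inputs, and is unsafe at no more than one input. By part 3 of Lemma 5.2, it is not a mismatch.

Taking $R_\beta=M(\beta)\cup Y_t$ proves parts 1 and 2.

*Step 2: the first $r$ levels.* Let $\mathcal M_w^s$ be the family of all sets $M(\beta')$ for level-$s$ branches at $w$. We claim that, for $s\le r$, it is $\varepsilon_s$-rare given the history of the ancestor $r-s$ edges above $w$. Here
$$\varepsilon_0=2\sqrt\varepsilon,\qquad \varepsilon_{s+1}=3Q^D\big(D\varepsilon_s^{1/D}\big)^{1/(8A)}\quad(s<r).$$
The claim is trivial for leaves, and the case $s=0$ is Claim 4.3.

For the inductive step, an input lies at least one edge below $w$. Its ancestor $r-s$ edges up is therefore at or below the ancestor $r-s-1$ edges above $w$. A vote is contained in the union of its arguments, and there are at most $Q^D$ lists of input vertices. Parts 1–3 of Lemma 4.2 give the claim.

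In particular $\varepsilon_r=C_1\varepsilon^{c_1}$, where $C_1,c_1>0$ do not depend on $t$, $\varepsilon$ or $B$.

*Step 3: the remaining levels.* For $s\ge r$, the family $\mathcal M_w^s$ is determined by $\mathcal F_w$ and the evolution below $w$. Indeed, every nontrivial level-$0$ branch contributing to it lies at a vertex $v$ with $v^\uparrow$ at or below $w$.

Suppose each family of level $s$ is $\varepsilon_s$-rare given the history of its own vertex. By Step 2, this holds for $s=r$. Fix a possible list of input vertices for a branch of level $s+1$ at $w$, and condition on their histories. The internal input vertices are incomparable, so their families are independent. Trivial inputs contribute the empty set.

By parts 1, 3 and 4 of Lemma 4.2, the family $\mathcal M_w^{s+1}$ is $\varepsilon_{s+1}$-rare given $\mathcal F_w$, where
$$\varepsilon_{s+1}=3Q^D\big(2^D\varepsilon_s^{D/10}\big)^{1/(8A)}\le C_2\varepsilon_s^2.$$
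The inequality uses $D\ge160A$ and $\varepsilon_s\le1$.

Fix $t>r$ with $c_12^{t-r}\ge3$. For small $\varepsilon$, all the $\varepsilon_s$ are at most $1$, and $\varepsilon_t\le C_3\varepsilon^3$ for some $C_3\ge1$ independent of $\varepsilon$ and $B$. By Lemmas 4.4 and 4.2, we can choose $B$ and $q$ so that $Y_t$ is $\varepsilon^3$-rare given $\mathcal F_z$. The family of sets $M(\beta)\cup Y_t$ is then $2\sqrt{C_3\varepsilon^3}$-rare given $\mathcal F_z$. This parameter is at most $\varepsilon$ when $\varepsilon$ is small. ■

From now on, an event is *typical* if the probability that it fails while all sequences have at least $k$ sites is at most $Cn^2e^{-k/C}$, for some $C=C(\delta,p,\lambda)$. By increasing $C$ we may assume that $k$ exceeds any fixed constant. Each estimate below is conditional on a history that determines the relevant lengths, and is used only when those lengths are at least $k$. Thus we never condition on the lengths of later sequences.

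**Lemma 6.2** *For a suitable choice of $\varepsilon,B,q$, the following events are typical.*

1. *Whenever $w$ is at most $\ell$ edges below $z$, we have $\operatorname{cost}(x_{z\to w},x_w)\le2p^2|x_z|$.*
2. *Every tripod, at every internal vertex $u$, has an estimate $y$ with $\operatorname{cost}(y,x_u)=O(p^2)|x_u|$.*
3. *Every branch has an estimate of length at most $4\max_v|x_v|$.*

**Proof:** Consider a $4^{-1/p^2}$-rare family on $N$ blocks. A union bound over subsets gives
$$\Pr[\text{some member has at least }p^2N\text{ blocks}]\le2^N4^{-N}=2^{-N}.\tag{3}$$
We apply this to a number of families linear in $n$, always with $N\ge k/B$.

For part 1, Lemma 4.4 and (3) show that some block is not in $J(z,w)$. Calmness at one of its positions, applied to the end marks, bounds the total gap cost of $f_{zw}$ by $p^2(|x_z|+1)$.

For part 2, let $z$ be $r+H$ edges above $u$. Let $\beta$ be a downward input of a tripod at $u$, and let $v$ be its vertex. Then $v^\uparrow$ is at or below $z$, and within $\ell$ edges of it. Use $g_\beta\circ f_{zv^\uparrow}$ to align $x_{z\to u}$ to $\operatorname{Est}(\beta)$. A mismatch requires the site to be unsafe at $v$ or to flip between $u$ and $v$, so all mismatches lie in $U_u$. If there is an input that is not downward, match only its end marks.

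Lemma 5.2 applies with
$$E=\Sigma_z\cup\bigcup_\beta\operatorname{Pull}_{zv^\uparrow}(R_\beta),$$
where the union is over the downward inputs. We may assume that $\Sigma_z$ is $\varepsilon$-rare. As the tripod varies, the sets $E$ then form a family that is rare given $\mathcal F_z$, with parameter
$$Q^{3D}(3D+1)(2\sqrt\varepsilon)^{1/(3D+1)}.$$
Choose $\varepsilon$ so that this is at most $4^{-1/p^2}$. By (3) and Lemma 5.2, typically the gaps cost at most $14p^2|x_z|$ for every tripod.

To count mismatches, fix one of the at most $Q^{3D}$ lists of input vertices. For a site of $x_z$, consider the following events: a flip on a given edge of the subtree spanned by the inputs, and being unsafe at a given nontrivial downward input. They depend on disjoint sets of edges, so they are independent. Their probabilities sum to at most $Qp+6DQp$.

If at most one of these events occurs, at most $D$ of the $3D$ input alignments have a mismatch at the site. The output then has none. Two or more occur with probability at most $(Qp+6DQp)^2=O(p^2)$, independently for different sites. By Hoeffding's inequality, typically there are $O(p^2)|x_z|$ such sites for every list.

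Thus $\operatorname{cost}(y,x_{z\to u})=O(p^2)|x_z|$. Part 1 lets us replace $x_{z\to u}$ by $x_u$, and also shows that $|x_z|\le2|x_u|$.

For part 3, Lemma 6.1 and (3) give every downward branch a $\gamma$-calm position. Its estimate therefore has length at most $2\max_v|x_v|$. For any other branch, each kept column uses at least $0.9D-1\ge D/2$ letters of downward inputs, and no letter is used twice. ■

## 7 Estimating Distances

Let $\operatorname{len}(u,v)$ be the sum of $p_e$ along the path from $u$ to $v$. For nonempty strings, put
$$\operatorname{dist}(y,y')=\frac{\operatorname{cost}(y,y')}{\max\{|y|,|y'|\}}.$$
Say that $y$ *represents* $u$ if $\operatorname{cost}(y,x_u)\le C_0p^2|x_u|$, where $C_0$ is the constant in part 2 of Lemma 6.2.

**Lemma 7.1** *If $B$ is large enough, then typically, whenever $y$ represents $u$ and $y'$ represents $v$,*
$$\min\{\operatorname{dist}(y,y'),15p\}=\min\{\operatorname{len}(u,v),15p\}+O(p^2).$$

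**Proof:** Walk upward from $u$ for $L$ edges, stopping earlier if the last common ancestor of $u$ and $v$ is reached. Call the endpoint $z$, and define $z'$ from $v$ in the same way. Let $\Lambda$ be the sum of $p_e$ over the two walks. Since $L\delta p\ge16p$, either $z=z'$ and $\Lambda=\operatorname{len}(u,v)$, or $16p\le\Lambda\le\operatorname{len}(u,v)$.

Condition on $\mathcal F_z$ and $\mathcal F_{z'}$. The letters of $x_{z\to u}$ and $x_{z'\to v}$ are now all independent. Any letter of the first string differs from any letter of the second with probability at least
$$\mu=\frac12\Big(1-\prod_e(1-2p_e)\Big)=\Lambda+O(p^2),$$
where the product is over the at most $2L$ edges of the walks.

Let $m$ be the greater of the two lengths, and fix an alignment. The letters of the longer string are unmatched or mismatched independently, each with probability at least $\mu$. So the alignment costs less than $(\mu-p^2)m$ with probability at most $e^{-2p^4m}$.

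An alignment of cost at most $m$ has at most $m/B$ gaps, and is determined by their endpoints in the two strings. The number of such alignments is at most
$$\Big(\sum_{j\le m/B}\binom{m+2}{j}\Big)^4\le e^{p^4m}$$
for large $B$. Typically, then, $\operatorname{dist}(x_{z\to u},x_{z'\to v})\ge\mu-p^2$ for all pairs $u,v$. When $z=z'$, the identity alignment and Hoeffding's inequality also give the upper bound $\mu+p^2$.

This proves the assertion for $x_{z\to u}$ and $x_{z'\to v}$. By Lemma 6.2 and the triangle inequality, replacing them by $y$ and $y'$ changes both the cost and the greater length by $O(p^2)m$. ■

## 8 Reconstructing General Binary Trees

The algorithm keeps a list of nodes, each with a string. A node that is not a leaf also stores three branches, which lie at earlier nodes. Distances between nodes are distances between their strings. Put
$$\operatorname{ex}(a;b,c)=\operatorname{dist}(a,b)+\operatorname{dist}(a,c)-\operatorname{dist}(b,c).$$

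For distinct nodes $a,b$, define $\operatorname{Away}(a,b)$ as follows. If $a$ is a leaf, it is the trivial branch. Otherwise let the stored branches of $a$ lie at $a_1,a_2,a_3$. Discard one that maximizes $\operatorname{ex}(a;b,a_j)$, and take the other two as children.

> **Algorithm 2: Reconstruction of the tree**
>
> 1. List the leaves with their sequences.
> 2. While there is an unexamined triple $a,b,c$ of distinct listed nodes:
>    - Skip it unless all three distances are at most $5p$, and each of $\operatorname{ex}(a;b,c)$, $\operatorname{ex}(b;a,c)$, $\operatorname{ex}(c;a,b)$ is at least $\delta p$.
>    - Compute the estimate $y$ of the tripod $\operatorname{Away}(a,b),\operatorname{Away}(b,c),\operatorname{Away}(c,a)$.
>    - If $y$ has distance at least $\delta p/2$ from every listed string, add a node with string $y$ and these three branches.
> 3. Output a minimum spanning tree of the listed nodes, together with their strings.

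**Proof of Theorem 1.2:** Assume that all sequences have at least $k$ sites, and that the events of Lemmas 6.2 and 7.1 hold. Take $p_0$ so small that each $O(p^2)$ term below has absolute value less than $\delta p/10$.

*Every added node is correct.* We show by induction that the listed strings represent distinct vertices. We also show that the branches stored at a vertex $u$ form a tripod at $u$, and lie at vertices $v$ with $\operatorname{len}(u,v)\le6p$. Both statements hold initially.

Let $a,b,c$ pass the tests, and let $u$ be the vertex where the three paths between them meet. By Lemma 7.1, each of these paths has $\operatorname{len}$ at most $6p$, and hence at most $L$ edges. Moreover
$$\operatorname{ex}(a;b,c)=2\operatorname{len}(a,u)+O(p^2),\tag{4}$$
and likewise for $b$ and $c$. So $u$ is different from $a,b,c$, and they lie in its three directions.

Suppose $a$ is internal. Then $\operatorname{len}(b,a_j)\le12p$ for each $j$, and Lemma 7.1 applies without truncation. For the two vertices $a_j$ whose direction from $a$ does not contain $b$, we get $\operatorname{ex}(a;b,a_j)=O(p^2)$. For the third, the paths from $a$ to $b$ and to $a_j$ share an edge, so the value is at least $2\delta p-O(p^2)$.

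Therefore $\operatorname{Away}(a,b)$ is a branch pointing away from $u$. The same holds at $b$ and $c$, so the three branches form a tripod at $u$. Lemma 6.2 covers every tripod, including this data-dependent one, and so $y$ represents $u$. By Lemma 7.1, it is added exactly when $u$ is not yet listed.

*Every vertex is added.* Suppose that some vertex is missing at termination. Take a connected component of missing vertices, together with its listed neighbors. This is a tree $T'$ whose leaves are listed and whose internal vertices are missing and have degree three.

Let a longest path in $T'$ begin with $a,u,u'$. By maximality, the third neighbor $b$ of $u$ is a leaf of $T'$. If $u'$ is a leaf of $T'$, put $c=u'$. Otherwise maximality gives a leaf $c$ within two edges of $u'$, in the direction that leaves the path.

The vertices $a,b,c$ meet at $u$ and are pairwise at most four edges apart. By Lemma 7.1 and (4), this triple passes the tests. So $u$ was added, which is a contradiction.

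*The output is $T$.* The strings at the ends of an edge $e$ have distance $p_e+O(p^2)$. If $u,v$ are not adjacent and $e$ is on the path between them, their strings have distance at least $p_e+\delta p-O(p^2)$. Each non-edge is thus the unique heaviest pair in the cycle it forms with $T$. It follows that $T$ is the unique minimum spanning tree. The output strings represent their vertices, which gives the bound on edit distance.

*Running time.* There are $O(n^3)$ triples. Each node gives rise to at most three branches, whose estimates are computed once and stored. Their lengths are bounded by Lemma 6.2, and each call to Algorithm 1 has a constant number of inputs. ■

**Proof of Corollary 1.3:** Apply Theorem 1.2 with $\lambda=1/2$, and choose $\rho\le1/16$ with $4\sqrt\rho\le q$. Every sequence has exactly $k$ sites, so the failure probability is at most $Cn^2e^{-k/C}$. This is at most $1/n$ for some $k=O(\log n)$.

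Conversely, there are $(2n-5)!!=2^{(1+o(1))n\log_2n}$ trees and only $2^{nk}$ possible inputs. For a uniformly random tree, any algorithm succeeds with probability at most $2^{nk}/(2n-5)!!$. Hence $k\ge(1-o(1))\log_2n$ is necessary. ■
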